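# Polynomial-Size Inner Approximations of Arbitrary Accuracy for Reserve Deliverability in Cross-Zonal Balancing Capacity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing capacity traded between zones must remain deliverable whichever demands are activated in real time. Madani, Ruan and Papavasiliou showed that this can be enforced by combining secure exchange patterns, but their theorem does not bound what is lost. We prove an inner approximation theorem that contains theirs and has a prescribed accuracy. For $n$ zones, $K$ network elements and any integer $r$, it adds $O(nK^r)$ inequalities to their model. The new model accepts only deliverable exchanges, and accepts every exchange that is deliverable with a capacity margin of $1/(4\sqrt r)$ per unit of traded volume. The earlier theorem cannot achieve this: its multilateral model needs a margin of exactly $1/4$ in the worst case, and no polynomial number of patterns does better. Our model reaches margin $\varepsilon$ with size $(nK)^{O(1/\varepsilon^2)}$. We prove unconditionally that this exponent is optimal, up to a constant factor, among all linear formulations.

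## 1. Introduction

### 1.1. Context and Contributions

A balancing capacity market commits reserves before it is known which demands will be activated. In a meshed grid, one exchange may rely on the counterflow of another that never takes place. European system operators therefore ask for a clearing that is feasible under every activation. The direct formulation of this requirement, called $SP$, has one scenario for each subset of the zones.

Madani, Ruan and Papavasiliou (2026), hereafter MRP, give a general way to avoid these scenarios. Their Theorem 1, which we call the *pattern theorem*, certifies a nonnegative combination of exchange patterns by adding up capacities that are secure for each pattern. It yields the bilateral model $IBBE$ used by practitioners and a stronger multilateral model $IBME$. MRP measure the loss numerically and leave scalable exact methods open. Van Caelenberg et al. (2026) extend the bilateral model to renewable curtailment and compare it, also numerically, with scenario generation. We know of no earlier accuracy guarantee for this problem.

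This paper strengthens the pattern theorem to a condition that is sufficient, and also necessary up to an arbitrarily small margin. The margin, defined in Section 2, is the spare capacity per unit of volume that guarantees acceptance.

| Model | Size | Worst-case margin |
|---|---|---|
| $IBME$ | polynomial | exactly $1/4$ (Proposition 2, Theorem 2) |
| Any model from the pattern theorem | $n^{o(\log n)}$ patterns | at least $1/4$ (Theorem 2) |
| New model $PINAP$ | $O(nK^r)$ | at most $1/(4\sqrt r)$ (Theorem 1) |

The tools are known. Dualizing the recourse is standard in robust optimization (Bertsimas and de Ruiter, 2016), and the resulting inequalities are a capacitated form of the lift zonoid order (Koshevoy and Mosler, 1998). We sparsify multipliers by Maurey's sampling argument (Pisier, 1981), used algorithmically by Barman (2015) and by Brandão and Harrow (2015). Our lower bound for general formulations is a reduction to the lifting theorem of Kothari et al. (2017). It rewards consistent labels through a Euclidean norm, an idea familiar from hardness proofs for operator norms (Bhattiprolu et al., 2019).

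Section 2 describes the deliverable exchanges exactly by inequalities on capped prices. Section 3 contains the main theorem and its consequence for welfare. Section 4 determines the accuracy that exchange patterns alone can reach. Section 5 shows that the size of the new model is essentially optimal, and that a guarantee without any margin is out of reach. Section 6 concludes.

## 2. Reserve Deliverability as a System of Price Inequalities

### 2.1. Model, Notation and Terminology

Let $N$ be the set of $n$ zones and $CNE$ the set of $K$ critical network elements. Let $A=(a_{kz})$ be the matrix of power transfer distribution factors (PTDFs), with rows $a_k$, and let $F\ge0$ be the available capacities. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. The norm $\|\cdot\|$ is Euclidean.

An *exchange* is a vector $x\in\mathbb R^N$ of reserve net positions with $\sum_z x_z=0$. MRP denote it by $nr$. Its *volume* is $V(x)=\sum_z x_z^+$.

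An exchange is *deliverable* under capacities $c\in\mathbb R^K$ if $Ax\le c$ and it can be split as $x=\sigma-d$, with supply $\sigma\ge0$ and demand $d\ge0$, so that every scenario $s\in\{0,1\}^N$ admits a recourse $y$:

$$0\le y\le\sigma,\qquad \sum_z(y_z-s_zd_z)=0,\qquad \sum_z a_{kz}(y_z-s_zd_z)\le c_k\quad\forall k. \tag{XSP}$$

Let $D(c)$ be the set of these exchanges. Thus $D(F)$ is the set $Proj_{nr}(XSP)$ of MRP. The model $SP$ maximizes the value of accepted reserve demand, subject to bid quantities, zonal balance and $x\in D(F)$.

A *pattern* is a pair $(x^i,W^i)$ with $x^i\in D(W^i)$. The pattern theorem states that $D(F)$ contains the *pattern model*

$$x=\sum_i f_ix^i,\qquad \sum_i f_iW^i\le F,\qquad f\ge0. \tag{INAP}$$

For an infinite family of patterns, only finitely many $f_i$ are nonzero. The model $IBME$ uses all exchanges $x^i$ with a single importing zone, with $W^i_k=(a_k\cdot x^i)^+$.

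Adding a constant to a row of $A$ changes nothing, and neither does scaling a row together with its capacities. Constant rows can be dropped. We therefore **normalize every row to have minimum $0$ and maximum $1$**. Each capacity is then measured relative to the largest zone-to-zone PTDF of its element.

**Definition 1 (Margin).** A set $\mathcal X\subseteq D(F)$ is an *inner approximation with margin $\varepsilon$* if it contains every exchange $x$ such that $x\in D(F-\varepsilon V(x)\mathbf 1)$.

### 2.2. An Exact Description by Capped Prices

Let $\Delta$ be the probability simplex on $CNE$. Shadow prices $\lambda\in\Delta$ induce zonal prices $p_z=\sum_k\lambda_ka_{kz}$. For a cap $\theta\in\mathbb R$ and an exchange $x$, set

$$G(x;\lambda,\theta)=\sum_z x_z\min(p_z,\theta)=\sum_z x_z\min(p_z-\theta,0).$$

This function is linear in $x$. It equals $0$ when $\theta\le\min_z p_z$, and $\lambda\cdot Ax$ when $\theta\ge\max_z p_z$.

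**Proposition 1.** *An exchange $x$ belongs to $D(c)$ if and only if*

$$G(x;\lambda,\theta)\le\lambda\cdot c\qquad\forall\lambda\in\Delta,\ \theta\in\mathbb R. \tag{1}$$

*In that case every splitting $x=\sigma-d$ with $\sigma,d\ge0$ satisfies (XSP) in all scenarios.*

*Proof.* Fix any splitting. By Farkas' lemma, scenario $s$ admits a recourse if and only if, for all $\lambda\ge0$ and $\theta\in\mathbb R$,

$$\min_{0\le y\le\sigma}\sum_z(p_z-\theta)(y_z-s_zd_z)\le\lambda\cdot c.$$

The left-hand side is $\sum_z\sigma_z\min(p_z-\theta,0)+\sum_z s_zd_z(\theta-p_z)$. Its maximum over $s$ is $\sum_z(\sigma_z-d_z)\min(p_z-\theta,0)$. This vanishes for $\lambda=0$, and any other $\lambda$ can be scaled into $\Delta$. Hence all scenarios admit a recourse exactly when (1) holds. Finally, (1) with large $\theta$ gives $Ax\le c$. ∎

On a low-dimensional set of shadow prices, few of these inequalities are needed.

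**Lemma 1 (Finite Test Sets).** *Let $S$ be the convex hull of $\lambda^0,\dots,\lambda^q\in\Delta$. There is a set $\Lambda(S)\subseteq S\times\mathbb R$ of at most $\binom{n+q+1}{q+1}$ pairs, independent of $x$ and $c$, such that the inequality in (1) holds on $S\times\mathbb R$ whenever it holds on $\Lambda(S)$.*

*Proof.* Write $\lambda=\sum_j\alpha_j\lambda^j$ with $\alpha$ in a simplex. The $n$ hyperplanes $\theta=p_z$ divide the set of pairs $(\alpha,\theta)$ into polyhedra that contain no line. On each of them, $G(x;\lambda,\theta)-\lambda\cdot c$ is affine and bounded, so its maximum is attained at a vertex. Every vertex is the unique solution of $\sum_j\alpha_j=1$ and $q+1$ of the $n+q+1$ equations $\alpha_j=0$, $\theta=p_z$. These vertices define $\Lambda(S)$. ∎

For $q=0$, the test set consists of the pairs $(\lambda^0,p_z)$, $z\in N$. For $S=\Delta$, the lemma gives an exact model with at most $\binom{n+K}{K}$ inequalities, which is polynomial for fixed $K$.

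## 3. A General Inner Approximation Theorem with Prescribed Accuracy

We allow a part $u$ of the exchange to remain outside the pattern decomposition. This part is tested only against averages of $r$ network elements. It pays a small capacity surcharge that covers all omitted tests.

The surcharge can be waived on a few elements, such as those already saturated by energy flows. Choose a set $E\subsetneq CNE$ of $q\ge0$ *exempt* elements, and let $\mathbf 1_{\bar E}$ be the indicator vector of the others.

For a multiset $M$ of $r$ non-exempt elements, let $\lambda^M$ be the average of their unit vectors. Let $S_M$ be the convex hull of $\lambda^M$ and the unit vectors of $E$. Put $\Lambda_r=\bigcup_M\Lambda(S_M)$.

**Theorem 1.** *Let $r\ge1$ be an integer, let $\varepsilon=1/(4\sqrt r)$, and let $(x^i,W^i)$, $i=1,\dots,T$, be any patterns, possibly none. Let $\mathcal X_r$ be the projection on $x$ of the following linear system in $x,f,u,v,w$:*

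$$x=\sum_i f_ix^i+u,\qquad \sum_z u_z=0, \tag{PINAP-1}$$

$$\sum_i f_iW^i+w+\varepsilon\Big(\sum_z v_z\Big)\mathbf 1_{\bar E}\le F, \tag{PINAP-2}$$

$$G(u;\lambda,\theta)\le\lambda\cdot w\qquad\forall(\lambda,\theta)\in\Lambda_r, \tag{PINAP-3}$$

$$v\ge u,\qquad v\ge0,\qquad f\ge0. \tag{PINAP-4}$$

*Then:*

*(a) $\mathcal X_r\subseteq D(F)$.*

*(b) $\mathcal X_r$ contains the pattern model (INAP).*

*(c) $\mathcal X_r$ contains every exchange $x$ with $x\in D(F-\varepsilon V(x)\mathbf 1_{\bar E})$. In particular, it has margin $\varepsilon$.*

*(d) (PINAP-3) has at most $K^r\binom{n+q+1}{q+1}$ inequalities, and at most $nK^r$ if $q=0$. For fixed $r$ and $q$, the system can be written down in polynomial time.*

*Proof.* For (b), take $u=v=w=0$. For (c), take $f=0$, $u=x$, $v=x^+$ and $w=F-\varepsilon V(x)\mathbf 1_{\bar E}$, and apply Proposition 1. Part (d) follows from Lemma 1 and its proof.

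For (a), fix $\lambda\in\Delta$ and $\theta$. Write $\lambda=\alpha\lambda'+\lambda_E$, where $\alpha=\lambda\cdot\mathbf 1_{\bar E}$, the vector $\lambda_E$ is supported on $E$, and $\lambda'$ is a probability distribution on the other elements. Form $M$ by $r$ independent draws from $\lambda'$, and let

$$\hat\lambda=\alpha\lambda^M+\lambda_E\in S_M.$$

Then $\mathbb E\hat\lambda=\lambda$. By (PINAP-3) and Lemma 1, every outcome satisfies $G(u;\hat\lambda,\theta)\le\hat\lambda\cdot w$.

Let $\hat p$ be the prices induced by $\hat\lambda$. The entries of $A$ lie in $[0,1]$, so $\hat p_z$ has mean $p_z$ and variance at most $\alpha^2/(4r)$. Hence

$$\mathbb E(p_z-\hat p_z)^+=\tfrac12\mathbb E|p_z-\hat p_z|\le\alpha\varepsilon.$$

The map $t\mapsto\min(t,\theta)$ is concave, nondecreasing and 1-Lipschitz. Therefore

$$0\le\min(p_z,\theta)-\mathbb E\min(\hat p_z,\theta)\le\alpha\varepsilon.$$

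Multiply by $u_z$ and sum over the zones. Only exporting zones contribute a positive error, so

$$G(u;\lambda,\theta)\le\mathbb E\,G(u;\hat\lambda,\theta)+\alpha\varepsilon V(u)\le\lambda\cdot w+\alpha\varepsilon\sum_z v_z.$$

Proposition 1 also gives $G(x^i;\lambda,\theta)\le\lambda\cdot W^i$. By linearity and (PINAP-2), $G(x;\lambda,\theta)\le\lambda\cdot F$. Since $\lambda$ and $\theta$ were arbitrary, $x\in D(F)$. ∎

Parts (a) and (b) recover the pattern theorem. The proof uses only that $\sum_i f_ix^i$ is deliverable under $\sum_i f_iW^i$. These two sums may therefore be replaced by the exchange and capacity variables of MRP's finite reformulation of $IBME$. The resulting model is never worse than $IBME$. It is also independent of the order book and linear in $F$, so it can be used when energy and reserves are co-optimized.

MRP evaluate a model by its *cross-zonal value capture* $U$. This is the welfare gain of the model over clearing with $x=0$, divided by the corresponding gain of $SP$, which we assume positive.

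**Corollary 1.** *Suppose that an optimal exchange $x^*$ of $SP$ satisfies $V(x^*)\le\kappa F_k$ for all $k\notin E$. Then clearing over $\mathcal X_r$ achieves*

$$U\ge\Big(1+\frac{\kappa}{4\sqrt r}\Big)^{-1}.$$

*Proof.* Let $t=1/(1+\varepsilon\kappa)$. Then $tx^*\in D(tF)$ and $tF\le F-\varepsilon V(tx^*)\mathbf 1_{\bar E}$, so $tx^*\in\mathcal X_r$. Mix the optimal bid acceptances for $x^*$ and for $0$ with weights $t$ and $1-t$. This clearing has exchange $tx^*$ and earns the fraction $t$ of the gain. ∎

For bounded $\kappa$ and $q$, this is a polynomial-time approximation scheme for the value of cross-zonal trade.

## 4. The Accuracy of Inner Approximations by Exchange Patterns

The model $IBME$ already has the margin of the first level, $r=1$.

**Proposition 2.** *$IBME$ has margin $1/4$.*

*Proof.* Let $x\in D(F-\frac V4\mathbf 1)$ with $V=V(x)>0$. Decompose $x=\sum_l x_l^-\,(x^+/V-e_l)$, where $e_l$ is a unit vector and $l$ ranges over importing zones. Put $\mu_k=a_k\cdot x^+/V$. This decomposition uses on element $k$ the capacity

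$$\sum_l x_l^-(\mu_k-a_{kl})^+=G(x;e_k,\mu_k)+\sum_z x_z^+(\mu_k-a_{kz})^+.$$

The first term is at most $F_k-V/4$. The second is $V/2$ times the mean absolute deviation of a random variable in $[0,1]$, hence at most $V/4$. ∎

A single pattern tailored to a known order book can be optimal, as MRP observe. A family fixed before the order book, however, cannot improve on $1/4$ unless it has superpolynomially many patterns with many importers.

**Theorem 2.** *Fix $\delta\in(0,1/4)$. For all large $n$, there is a network with $n$ zones and $K=n^7$ elements with the following property. Consider any family of patterns, finite or infinite, in which at most $n^{(\log_2n)/4}$ patterns have more than $\log_2n$ importing zones. Then there is an exchange $x^*\in D(\delta\mathbf 1)$ of volume $1$, with set of importing zones $I$, such that for every $\varphi\ge0$, every solution of (INAP) with $F=\varphi\mathbf 1$ satisfies*

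$$-\sum_{z\in I}x_z\le\frac{\varphi}{1/4-\delta}.$$

*Proof.* See Appendix A. ∎

Given $\varepsilon<1/4$, choose $\delta$ with $\varepsilon+2\delta<1/4$ and set $\varphi=\varepsilon+\delta$. Then $x^*$ has the spare capacity required by Definition 1, but the pattern model rejects it. So no such model has margin $\varepsilon$, and Proposition 2 is sharp. Theorem 1 passes this limit already at $r=2$.

The gap also appears in welfare. Set $\varphi=\delta$, let each importing zone of $x^*$ bid for $|x_z^*|$ at unit value, and let each exporting zone offer $x_z^*$. The pattern model has $U\le4\delta/(1-4\delta)$, which is arbitrarily small. Corollary 1 applies with $\kappa=1/\delta$, so a value of $r$ independent of $n$ brings $U$ arbitrarily close to $1$.

## 5. Optimality of the Size and Necessity of a Margin

The *size* of a linear formulation is its number of inequalities. We allow any number of auxiliary variables and equalities. The coefficients may depend arbitrarily on $A$ and $F$.

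**Theorem 3.** *There are constants $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, there are networks with $n=K$ arbitrarily large, and capacities $F\ge0$, for which every linear formulation of an inner approximation with margin $\varepsilon$ has size at least $n^{c/\varepsilon^2}$.*

*Proof.* See Appendix A. ∎

Theorem 1 attains margin $\varepsilon$ with $r=\lceil1/(16\varepsilon^2)\rceil$. The optimal worst-case size is therefore $(nK)^{\Theta(1/\varepsilon^2)}$. In particular, $D(F)$ has no exact formulation of polynomial size in general.

Some restriction like that of Corollary 1 is also needed by algorithms that see the order book.

**Proposition 3.** *Unless $P=NP$, no polynomial-time algorithm finds a deliverable clearing with $U>0$ on every instance where $SP$ has a positive gain. This holds already for $F=0$.*

*Proof.* See Appendix A. ∎

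All these lower bounds can be realized by DC networks with positive susceptances and a suitable choice of critical elements (Lemma 2 in Appendix A).

## 6. Conclusions

Exchange patterns guarantee a margin of $1/4$, and polynomially many of them guarantee no less. Adding capped-price inequalities gives every fixed positive margin in polynomial size, with an exponent of optimal order. These are worst-case results, and we report no numerical experiments. On real systems only small values of $r$ can be written out in full, so generating (PINAP-3) on demand is a natural next step.

## Appendix A. Auxiliary Lemmas and Deferred Proofs

**Lemma 2 (DC Realization).** *Up to positive row scaling, every $A\in[0,1]^{K\times n}$ gives the flows on $K$ lines of a DC network.*

*Proof.* Take one bus per zone, a hub $0$, and one bus per element $k$. Only zones inject power. Set $a_{k0}=1$ and $b_k=\sum_{z\in N\cup\{0\}}a_{kz}$. Join bus $k$ to each $z\in N\cup\{0\}$ with susceptance $a_{kz}$, omitting the line if this is zero. Join distinct $z,z'\in N\cup\{0\}$ with susceptance $K+1-\sum_k a_{kz}a_{kz'}/b_k>0$.

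Eliminating the buses $k$ leaves a complete graph with common susceptance $K+1$. An exchange $x$ thus creates the angle $x_z/((n+1)(K+1))$ at zone $z$, and $0$ at the hub. The angle at bus $k$ is the weighted average of those of its neighbours. The flow from $k$ to the hub is therefore $a_k\cdot x/(b_k(n+1)(K+1))$. ∎

**Lemma 3 (Sampling Zones).** *Let $a,a^1,\dots,a^\nu$ be independent, identically distributed vectors in $[-1,1]^K$. Then*

$$\mathbb E\sup_{\lambda\in\Delta,\,|\theta|\le1}\Big|\frac1\nu\sum_j\min(\lambda\cdot a^j,\theta)-\mathbb E\min(\lambda\cdot a,\theta)\Big|\le12\sqrt{\frac{\ln(2K)}{\nu}}.$$

*Proof.* We use symmetrization, contraction and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Subtracting $\theta$ replaces the functions by $\min(\lambda\cdot a-\theta,0)$. By the first two tools, each one-sided supremum has expectation at most

$$2\,\mathbb E\sup_{\lambda,\theta}\frac1\nu\sum_j\zeta_j(\lambda\cdot a^j-\theta),$$

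where the $\zeta_j$ are independent random signs. This supremum is attained at one of $2K$ extreme pairs $(\lambda,\theta)$, and $|\lambda\cdot a^j-\theta|\le2$. Massart's lemma bounds the display by $4\sqrt{2\ln(2K)/\nu}$. Both one-sided suprema are nonnegative, as $\theta=-1$ shows, so their sum bounds the two-sided one. ∎

We will also use the following consequence of Hölder's inequality:

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}. \tag{2}$$

### Proof of Theorem 2

**The network.** Let $t=\lfloor\log_2n\rfloor$. We choose $A\in\{0,1\}^{K\times n}$ with no constant row and with the following property:

(P) On any set $J$ of at most $t+1$ zones, each binary word occurs in a fraction of the rows within $n^{-3}$ of $2^{-|J|}$.

A uniformly random matrix works for large $n$. By Hoeffding's inequality, each of the at most $(2n+1)^{t+1}$ conditions fails with probability at most $2e^{-2n}$. A constant row appears with probability at most $K2^{1-n}$.

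**Two bounds on a pattern.** Let $(v,W)$ be a pattern. Put $d=v^-$, $d(J)=\sum_{z\in J}d_z$ and $\bar W=\frac1K\sum_kW_k$. We first show that

$$\bar W\ge(1/4-n^{-2})\,d(J)\qquad\text{whenever }|J|\le t. \tag{3}$$

We may assume that all zones of $J$ import. By Proposition 1, we may use the splitting $v=v^+-v^-$. Activating exactly the zones of $S\subseteq J$ then has a recourse $y^S\ge0$ of total $d(S)$, supported outside $J$.

For an element $k$, use the scenario $S(k)=\{z\in J:a_{kz}=0\}$. It gives $W_k\ge a_k\cdot y^{S(k)}$. Averaging over a uniform $k$ and using (P),

$$\bar W\ge\sum_{S\subseteq J}\sum_{z\notin J}y_z^S\,\Pr[S(k)=S,\ a_{kz}=1]\ge(2^{-|J|-1}-n^{-3})\,2^{|J|-1}d(J).$$

This proves (3). Next we show that, for large $n$,

$$\bar W\ge\|v\|/10. \tag{4}$$

Scale so that $\|v\|=1$. For a uniform $k$, let $Z=2a_k\cdot v=\sum_z(2a_{kz}-1)v_z$. By (P), a product of at most four of these signs has mean within $16n^{-3}$ of its mean for independent signs. Since $\|v\|_1\le\sqrt n$, we get, uniformly in $v$,

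$$\mathbb EZ=o(1),\qquad\mathbb EZ^2=1+o(1),\qquad\mathbb EZ^4\le3+o(1).$$

Proposition 1 gives $W_k\ge(a_k\cdot v)^+$. By (2), $\bar W\ge(\mathbb E|Z|+\mathbb EZ)/4\ge1/(4\sqrt3)-o(1)$, which proves (4).

**The exchange.** Let $\nu=\lceil(48/\delta)^2\ln(2K)\rceil=O(\log n)$. Draw independent uniform zones $g_1,\dots,g_\nu,i_1,\dots,i_\nu$ and set

$$x^*=\frac1\nu\sum_j(e_{g_j}-e_{i_j}).$$

With probability $1-o(1)$ these zones are distinct, so $V(x^*)=1$ and $I=\{i_1,\dots,i_\nu\}$. Applying Lemma 3 to both samples gives $\mathbb E\sup_{\lambda,\theta}G(x^*;\lambda,\theta)\le\delta/2$. The supremum is nonnegative, so $x^*\in D(\delta\mathbf 1)$ with probability at least $1/2$.

For a pattern $(v,W)$, let $H_v$ consist of $\lceil\sqrt n\rceil$ zones with the largest $|v_z|$. The probability that more than $t$ of the $i_j$ lie in $H_v$ is at most

$$(\nu\lceil\sqrt n\rceil/n)^{t+1}\le n^{-(\log_2n)/3}.$$

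By a union bound, with probability $1-o(1)$ we have $|I\cap H_v|\le t$ for every pattern of the family with more than $t$ importers. Fix an outcome with all three properties.

**Conclusion.** A pattern with at most $t$ importers satisfies $d(I)\le(4+o(1))\bar W$ by (3). For any other pattern of the family, the entries outside $H_v$ are at most $n^{-1/4}\|v\|$ in absolute value. By (3) and (4),

$$d(I)\le d(I\cap H_v)+\nu n^{-1/4}\|v\|\le(4+o(1))\bar W.$$

The error terms do not depend on the pattern. Summing with weights $f_i$ gives $-\sum_{z\in I}x_z\le(4+o(1))\varphi$, which is at most $\varphi/(1/4-\delta)$ for large $n$. ∎

### Proof of Theorem 3

We use three published results. For $f\ge0$ on $\{\pm1\}^m$, let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ variables each.

**(F1)** (Yannakakis, 1991.) If a set has a linear formulation of size $Z$, then any matrix of slacks of valid inequalities at points of the set has nonnegative rank at most $Z+1$.

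**(F2)** (Grigoriev, 2001; Schoenebeck, 2008.) There are an integer $\Gamma$ and a constant $\gamma>0$ such that, for all large $m$, some system of $\Gamma m$ parity equations, each on three distinct variables of $\xi\in\{\pm1\}^m$, has two properties. First, the fraction $\mathrm{viol}(\xi)$ of violated equations is always at least $1/4$. Second, some linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\gamma m$ satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\,\mathrm{viol}=0$, and is nonnegative on nonnegative functions of at most $\gamma m$ variables.

**(F3)** (Kothari et al., 2017, Theorem 1.7 of the arXiv version.) There are $c_1,C_1>0$ with the following property. Let $f\ge0$ on $\{\pm1\}^m$ have mean $1$, let $b\ge C_1\log_2m$, and let $\Sigma=\{0,1\}^b$. For $x,y\in\Sigma$ put $\mathrm{ip}(x,y)=(-1)^{x_1+y_1+\sum_ix_iy_i}$, and apply this coordinatewise to $X,Y\in\Sigma^m$. Then the matrix $f(\mathrm{ip}(X,Y))$ has nonnegative rank at least $2^{c_1b(\deg_+(f+1/m)-8\deg f)}$.

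The function $f=\frac83(\mathrm{viol}-\frac18)$ is nonnegative, with mean $1$ and degree at most $3$. Since $\tilde{\mathbb E}(f+1/m)<0$, we have $\deg_+(f+1/m)>\gamma m$. Take $b=\lceil C_1\log_2m\rceil$. For large $m$,

$$\operatorname{rank}_+\big(\mathrm{viol}(\mathrm{ip}(X,Y))-\tfrac18\big)_{X,Y}\ge2^{c_1\gamma bm/2}. \tag{5}$$

We realize a multiple of this matrix as the slacks of exchanges $x^X$ in price inequalities indexed by $Y$. The main task is to make each $x^X$ satisfy *all* price inequalities with room to spare.

Fix the constants

$$\tau=\tfrac1{400},\qquad t_0=\sqrt{2\pi}/\tau,\qquad B=\sqrt{2\pi}\,t_0+15,\qquad\varepsilon_0=\tfrac1{600B},$$

and let $J=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor\ge1$. Take $m$ to be a large multiple of $J$. Arrange the equations in a grid with $J$ rows and $L=\Gamma m/J$ columns. An *occurrence* $o$ is an equation together with one of its variables $v(o)$. Let $j(o)$ be its row, and let $D_v$ count the occurrences of $v$. Sums over $v$ omit variables with $D_v=0$.

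**Step 1: network elements.** An element $k$ consists of a row $j$ and a label $y_o\in\Sigma$ for each of the $3L$ occurrences in that row. Thus $K=J2^{3Lb}$. Using orthonormal vectors $e_{v,y}$, put

$$h_k=\frac1{\sqrt{3L}}\sum_{o:\,j(o)=j}\frac{e_{v(o),y_o}}{\sqrt{D_{v(o)}}},\qquad H\lambda=\sum_k\lambda_kh_k.$$

Given $\lambda\in\Delta$, let $1/J+\eta_j$ be its mass on the elements of row $j$. Let $\lambda^j$ be its conditional distribution on them, chosen arbitrarily if the mass is zero. Let $\mu_o$ be the law of $y_o$ under $\lambda^{j(o)}$, and set $\bar\lambda=\frac1J\sum_j\lambda^j$. For any $\alpha\in\mathbb R^J$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_j\alpha_jH\lambda^j\Big\|^2=\frac1{3L}\sum_v\frac1{D_v}\Big\|\sum_{o:\,v(o)=v}\alpha_{j(o)}\mu_o\Big\|^2\le\frac1{3L}\sum_o\alpha_{j(o)}^2=\|\alpha\|^2. \tag{6}$$

In particular, $\|h_k\|\le1$ and $\|H\lambda\|\le\|H\bar\lambda\|+\|\eta\|$.

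Let $Y_v^*$ maximize $\sum_{o:v(o)=v}\mu_o(y)$ over $y\in\Sigma$. Let $\beta$ be the average of $1-\mu_o(Y^*_{v(o)})$ over all $3JL$ occurrences. Use the equality in (6) with $\alpha_j=1/J$, and the bound $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$. This gives $J\|H\bar\lambda\|^2\le1-\beta$, and hence

$$\sqrt J\,\|H\lambda\|\le1-\beta/2+\sqrt J\,\|\eta\|. \tag{7}$$

**Step 2: zones.** We define three groups of zones, with PTDFs in $[-1,1]$ and net positions $\omega_z$. The PTDFs do not depend on $X\in\Sigma^m$, and only the net positions of the third group do.

*Group 1 rewards consistent labels.* Let $g$ be a standard Gaussian vector, and let $a_k(g)$ be $h_k\cdot g/t_0$ clipped to $[-1,1]$. The function

$$\rho(g)=H\lambda\cdot g-t_0\,\lambda\cdot a(g)$$

is odd, so it has mean zero. Its gradient is $\sum_k\lambda_kh_k\mathbf 1\{|h_k\cdot g|>t_0\}$. All products $h_k\cdot h_{k'}$ are nonnegative, and $\Pr[|h_k\cdot g|>t_0]\le t_0^{-2}$. The Gaussian Poincaré inequality therefore gives

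$$\mathbb E\rho^2\le\mathbb E\|\nabla\rho\|^2\le\|H\lambda\|^2/t_0^2.$$

Since $\sqrt{2\pi}\,\mathbb E(H\lambda\cdot g)^-=\|H\lambda\|$, the quantity $\sqrt{2\pi}\,t_0\,\mathbb E(\lambda\cdot a(g))^-$ is within $\tau\|H\lambda\|$ of $\|H\lambda\|$.

Create $\nu$ zones whose PTDF vectors are independent samples of $a(g)$, each with $\omega_z=-\sqrt{2\pi}\,t_0/\nu$. Let $R(\lambda)=\sum_z\omega_z\min(p_z,0)$, summed over this group. By Lemma 3, some sample of size $\nu=O(J\log K)$ satisfies

$$\big|R(\lambda)-\|H\lambda\|\big|\le\tau\|H\lambda\|+\tau/\sqrt J\qquad\forall\lambda\in\Delta. \tag{8}$$

*Group 2 penalizes unequal row masses.* For each $\zeta\in\{\pm1\}^J$, create a zone with $\omega_z=14/2^J$. Its PTDF on the elements of row $j$ is $\frac12(\zeta_j-\frac1J\sum_i\zeta_i)$, so its price is $\zeta\cdot\eta/2$. Let $P(\lambda)=-\sum_z\omega_z\min(p_z,0)$, summed over this group. By (2),

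$$P(\lambda)=\tfrac{14}4\,\mathbb E_\zeta|\zeta\cdot\eta|\ge\tfrac{14}{4\sqrt3}\|\eta\|\ge2\|\eta\|. \tag{9}$$

*Group 3 evaluates the equations.* A zone consists of a grid column $l$ and a label $x_o\in\Sigma$ for each of the $3J$ occurrences in that column. Its PTDF on an element of row $j$ is $-1$ if the values $\mathrm{ip}(x_o,y_o)$ violate the equation in cell $(j,l)$, and $0$ otherwise.

Given $X$, put $\omega_z=1/(6L\sqrt J)$ on the $L$ zones whose labels are $x_o=X_{v(o)}$, and $0$ on the others. The group contributes $-Q_X(\lambda)/(6\sqrt J)$ to $\sum_z\omega_z\min(p_z,0)$. Here $Q_X(\lambda)$ is the probability of a violation when the element is drawn from $\lambda$ and $l$ is uniform.

We have $|Q_X(\lambda)-Q_X(\bar\lambda)|\le\|\eta\|_1\le\sqrt J\|\eta\|$. Under $\bar\lambda$ the cell is uniform, and its three labels $y_o$ all agree with $Y^*$ except with probability at most $3\beta$. Since $\mathrm{viol}(\mathrm{ip}(X,Y^*))\ge1/4$,

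$$Q_X(\lambda)\ge1/4-3\beta-\sqrt J\,\|\eta\|. \tag{10}$$

The total contribution of the three groups is $\Psi_X=R-P-Q_X/(6\sqrt J)$. Combining (7)–(10), for every $\lambda\in\Delta$,

$$\sqrt J\,\Psi_X(\lambda)\le1-\frac\beta2+2\tau-\frac16\Big(\frac14-3\beta\Big)+\Big(1+\tau-2+\frac16\Big)\sqrt J\|\eta\|\le1+2\tau-\frac1{24}. \tag{11}$$

**Step 3: balance and the cap.** The sum $\Omega=\sum_z\omega_z$ does not depend on $X$, and $\|\omega\|_1\le B$. Add three zones with constant PTDFs $0$, $1$, $-1$ and respective net positions $2B$, $-B$, $-B-\Omega$. This completes $\omega$ to an exchange $x^X$ of volume at most $3B$. For $|\theta|\le1$,

$$G(x^X;\lambda,\theta)=\sum_z\omega_z\min(p_z,\theta)-B|\theta|+B+\Omega.$$

The sum is $B$-Lipschitz in $\theta$, and $G$ is constant for $\theta\le-1$ and for $\theta\ge1$. The maximum over $\theta$ is thus attained at $0$, where it equals $\Psi_X(\lambda)+B+\Omega$.

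Set $F=\varphi\mathbf 1$, with

$$\varphi=B+\Omega+\frac{1-2\tau-1/48}{\sqrt J}>0.$$

We have $1/48-4\tau>1/100$. By (11) and Proposition 1, $x^X$ stays deliverable when every capacity is reduced by $1/(100\sqrt J)$. The PTDF rows have range $2$, so in these units Definition 1 asks for a reduction of

$$2\varepsilon V(x^X)\le6B\varepsilon\le1/(100\sqrt J).$$

Every inner approximation with margin $\varepsilon$ therefore contains all the $x^X$.

**Step 4: the slack matrix.** For $Y\in\Sigma^m$, let $\lambda^Y$ be uniform on the $J$ elements with labels $y_o=Y_{v(o)}$. Then

$$\|H\lambda^Y\|=1/\sqrt J,\qquad P(\lambda^Y)=0,\qquad Q_X(\lambda^Y)=\mathrm{viol}(\mathrm{ip}(X,Y)).$$

By (8), $R(\lambda^Y)\ge(1-2\tau)/\sqrt J$. Hence the inequality

$$G(x;\lambda^Y,0)\le\varphi+R(\lambda^Y)-(1-2\tau)/\sqrt J$$

is valid on $D(F)$. Its slack at $x^X$ is exactly

$$\frac{\mathrm{viol}(\mathrm{ip}(X,Y))-1/8}{6\sqrt J}.$$

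By (F1) and (5), any formulation has size at least $2^{c_1\gamma bm/2}-1$.

There are $\nu+2^J+L2^{3Jb}+3$ zones. As $m\to\infty$ with $J$ fixed, this is eventually less than $K$, and we add idle zones to obtain $n=K$. For large $m$ we also have $\log_2K\le4Lb=4\Gamma mb/J$. The size is therefore at least $n^{c_1\gamma J/(8\Gamma)}-1$. Since $J\ge\varepsilon_0^2/(2\varepsilon^2)$, the theorem follows. ∎

### Proof of Proposition 3

Take a graph without isolated vertices. For vertex weights $d\ge0$, let $\alpha(d)$ be the largest weight of an independent set. The fractional chromatic number is $\chi^*=\max\{\sum_vd_v:d\ge0,\ \alpha(d)\le1\}$, and it is NP-hard to compute (Lund and Yannakakis, 1994). Given a rational $C>0$, we build a market in which $SP$ has a positive gain exactly when $\chi^*>C$. Binary search on $C$ then proves the claim.

Create a zone for each vertex, a zone for each edge, and two zones $\circ$ and $\top$. Each vertex $v$ gives the network constraint

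$$x_v+\tfrac12\sum_{e\ni v}x_e+x_\top\le0.$$

The prices are $p_v=\lambda_v$, $p_{uv}=(\lambda_u+\lambda_v)/2$, $p_\circ=0$ and $p_\top=1$.

All bids have quantity $1$. Vertex zones demand at value $1$, zone $\top$ at value $0$, and zone $\circ$ at value $C$. Edge zones and $\circ$ offer supply. With $d_v=-x_v$, the gain of an exchange is $\sum_vd_v-Cx_\circ^+$.

Suppose that a feasible clearing has exchange $x\in D(0)$. For an independent set $S$, take $\lambda$ uniform on the vertices outside $S$, and let $\theta$ be half its nonzero value. All edge prices are at least $\theta$, so (1) reads $\theta(d(S)-x_\circ)\le0$. Thus $x_\circ\ge\alpha(d)$, and a positive gain implies $\chi^*>C$.

Conversely, let $\sum_vd_v>C\alpha(d)$. Set $x_v=-d_v$, $x_\circ=\alpha(d)$ and $x_{uv}=2(d_u+d_v)$. Balance then determines $x_\top\le0$. For $\theta\in[0,1]$,

$$G(x;\lambda,\theta)=\sum_vd_v(\theta-\lambda_v)^+-\sum_{uv}(d_u+d_v)(2\theta-\lambda_u-\lambda_v)^+-\theta\alpha(d).$$

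Call $v$ active if $\lambda_v<\theta$. The term of an edge between two active vertices outweighs the terms of both endpoints. The active vertices with no active neighbour form an independent set and contribute at most $\theta\alpha(d)$. Hence $G\le0$ and $x\in D(0)$. A small positive multiple of $x$ respects the bid quantities and has a positive gain. ∎
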